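# MONOTONICITY OF APPROVAL-PREFERENTIAL VOTING UNDER LOGICAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camps, Mora and Saumell proved that their goodness method for approval-disapproval-preferential voting is monotonic. We determine which further logical constraints preserve this property, among those that leave every triple of options unrestricted. Monotonicity holds for all degrees of belief if and only if any group of options may be moved to the top and approved, or to the bottom and disapproved. In that case a stronger property holds: raising an option never reduces its numerical lead over a rival. If any five options are unrestricted, the characterization remains valid for profiles of complete rankings with an approval cutoff, where the constraints are imposed only on the collective opinion. For arbitrary doctrines, we give a modified revision under which additional support for a single proposition benefits it at least as much as any other.

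**Classification MSC2020:** 03B42, 91B06, 91B14.

## 1 Introduction

This article is about the effect of logical constraints on the monotonicity of a voting method. The methods in question come from the procedure for revising degrees of belief of Camps, Mora and Saumell [3, 4].

**1.1** That procedure starts from the fraction of voters who support each statement. Support is then passed along the implications contained in a given set of constraints, called the doctrine. The acceptability of a statement is its revised support minus that of its negation. When the doctrine says only that good options are preferable to bad ones, and options are rated by the acceptability of their being good, one obtains the goodness method.

The main theorem of [4], Theorem 7.1, concerns raising an option $x$ in some votes. It says that the acceptability of $x$ does not go down, and that any weak or strict lead of $x$ over another option is retained. The same authors later expressed the method through a default option and the path scores of Schulze [9], and obtained further properties of it [5].

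That theorem is about one particular doctrine. For general doctrines, it is known that more support for a proposition cannot reduce its own acceptability [3, Thm. 3.14], but this says nothing about its rivals. The concluding section of [4] suggests enriching the goodness doctrine with transitivity. One may equally want to add a quota on the number of good options, or a limit on cyclic preferences.

**1.2** Such additions can do harm. Let us require at least one of three options to be good, and consider four votes, with the approved options to the left of the bar:
$$c\succ a\mid b,\qquad b\mid c\succ a,\qquad a\succ b\mid c,\qquad c\mid b\succ a .$$
Three voters prefer $c$ to $a$, and every other question is split evenly. After revision, all three options have zero acceptability and share the victory.

Suppose now that the last voter raises $a$ and votes $c\mid a\succ b$. Each of the statements $c\succ a$ and $a\succ b$ then has three supporters. Together they force $c$ to be good, since otherwise no option would be. The revised count for $c$ becomes 3 to 2, while $a$ and $b$ stay at 2 to 2. So $a$ has ceased to be a winner by being raised.

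**1.3** Our main result, Theorem 3.1, tells exactly when monotonicity fails, for every extension of the goodness doctrine that leaves triples of options unrestricted. Such an extension is monotonic if and only if every minimal forbidden combination of statements is a union of directed cycles. This class includes the goodness doctrine, with or without transitivity. Throughout the class, the conclusion of [4, Thm. 7.1] holds in a stronger, quantitative form. Most of the work lies in the converse, which occupies §4.

In §5 we turn to arbitrary doctrines and to changes in the support for a single proposition. There the original revision can let a rival overtake that proposition. We give a min-max formula that never does so, and we determine when the two revisions coincide.

## 2 General framework

**2.1** We use the setting of [3] and [4, §2]. There is a finite set $\Pi$ of **literals**, closed under the negation $p\mapsto\bar p$. A **doctrine** $\mathcal D$ is a satisfiable formula that entails no literal. It is always taken in Blake canonical form, that is, as the set of all its prime clauses, including the clauses $p\lor\bar p$.

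A **model** is a truth assignment that satisfies $\mathcal D$, identified with its set of true literals. A set of literals is **satisfiable** when some model contains it. An **obstruction** is a minimal unsatisfiable set other than a pair $\{p,\bar p\}$. Thus the obstructions are obtained by negating the literals of the nontrivial prime clauses.

A **valuation** is a map $v:\Pi\to[0,1]$. Its **upper revised valuation** $v^*$ is obtained by iterating the transformation
$$v'_p=\max_{C\in\mathcal D,\ C\ni p}\ \min_{q\in C,\ q\ne p} v_{\bar q}\tag{1}$$
until nothing changes. The **acceptability** of $p$ is $v^*_p-v^*_{\bar p}$.

**2.2** We write $S+r$ and $S-r$ for adding and removing a literal. A set $T\subseteq\Pi$ is **closed** when $N-f\subseteq T$ implies $\bar f\in T$, for every obstruction $N$ and every $f\in N$. The smallest closed set containing $S$ is denoted by $[S]$.

**Lemma 2.1.** *(a) One has $v^*_p\ge t$ if and only if $p\in[\{q:v_q\ge t\}]$.*

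*(b) If $S$ is satisfiable, then $[S]$ is the set of literals that $S$ entails under $\mathcal D$.*

*Proof.* On the set $\{q:v_q\ge t\}$, transformation (1) performs one round of the closure rule. This gives (a).

Models are closed, so $S$ entails every member of $[S]$. Conversely, suppose that a satisfiable $S$ entails $q\notin S$. Then $S+\bar q$ contains an obstruction, which must contain $\bar q$. Hence $q\in[S]$. ∎

The next fact says that a new contradiction propagates back to the literal that caused it.

**Lemma 2.2.** *Let $T$ be closed. If some $q\in[T+r]\setminus T$ satisfies $\bar q\in[T+r]$, then $\bar r\in[T+r]$.*

*Proof.* List $[T+r]\setminus T$ in an order of derivation that starts with $r$. Let $q$ be the first entry whose negation belongs to $[T+r]$, and suppose that $q\ne r$.

There is then an obstruction $N\ni\bar q$ whose other members belong to $T$ or precede $q$. Since $T$ is closed, one of these members, say $f$, lies outside $T$. As $N\subseteq[T+r]$, we get $\bar f\in[T+r]$. This contradicts the choice of $q$. ∎

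## 3 Goodness

**3.1** Let $A$ be a finite set of at least two options. As in [5], we add a vertex $0$ that separates good options from bad ones, and we put $V=A\cup\{0\}$. The literals are the arcs $xy$ between different vertices of $V$, and the negation of $xy$ is $yx$.

Arcs between two options are **preferences**. The **approval** $x0$ says that $x$ is good, and the **disapproval** $0x$ says that it is bad. Arcs of these two kinds are called **marks**. A **ranked ballot** is a linear order on $V$. All paths and cycles are directed.

The goodness doctrine forbids the triangles $\{0x,xy,y0\}$. An **extension of goodness** is a doctrine on the same literals in which these triangles are unsatisfiable. We call it **$k$-free** when every acyclic set of arcs that involves at most $k$ options is satisfiable. This means that any $k$ options can be ranked in any order, with the cutoff anywhere. Being 3-free is the analogue of the free triple condition of Arrovian social choice.

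In a 3-free extension those triangles are obstructions. Therefore, closed sets obey the rules
$$xy,\ y0\ \Rightarrow\ x0;\qquad 0x,\ xy\ \Rightarrow\ 0y;\qquad x0,\ 0y\ \Rightarrow\ xy.\tag{2}$$
In particular, every cycle through $0$ is unsatisfiable.

Given a model $m$ and $U\subseteq V$, the **lift** $m^U$ is obtained by directing all pairs between $U$ and $V\setminus U$ away from $U$, and changing nothing else. If $0\notin U$, this moves the group $U$ to the top and approves it. If $0\in U$, it moves the group $V\setminus U$ to the bottom and disapproves it.

**3.2** An option $x$ is rated by $\rho_x=v^*_{x0}-v^*_{0x}$, and we put $\rho_0=0$. To **raise** $x$ means to increase some of the numbers $v_{xz}$ and to decrease some of the numbers $v_{zx}$, for $z\in V$, with no other change.

A doctrine is **monotonic** when raising an option $x$ in any valuation never decreases $\operatorname{sgn}(\rho_x-\rho_y)$, for any $y\in V$. It is **strongly monotonic** when the same holds for $\rho_x-\rho_y$ itself. The conclusion of [4, Thm. 7.1] lies between these two requirements. Similar distinctions are made in the study of centrality measures; see [2].

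We say that a doctrine is **monotonic on ranked profiles** when the first requirement holds for averages of finitely many ranked ballots, with $x$ raised in some of those ballots. Here the doctrine constrains the collective opinion, and the ballots need not be models of it.

Finally, the **path score** $P_{xy}$ is the maximum, over the simple paths from $x$ to $y$ in $V$, of the least value of $v$ along the path.

**Theorem 3.1.** *For a 3-free extension of goodness, the following conditions are equivalent:*

*(a) Every lift of a model is a model.*

*(b) Every obstruction is a union of cycles.*

*(c) One has $v^*_{x0}=P_{x0}$ and $v^*_{0x}=P_{0x}$ for every valuation $v$ and every option $x$.*

*(d) The doctrine is strongly monotonic.*

*(e) The doctrine is monotonic.*

*For a 5-free extension, they are also equivalent to the following one:*

*(f) The doctrine is monotonic on ranked profiles.*

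*Proof.* The implications (d)⇒(e)⇒(f) are immediate. The return to (b) from (e), and from (f) in the 5-free case, is proved in §4. The other implications are obtained as follows.

(a)⇒(b). Suppose that an arc $cd$ of an obstruction $N$ lies on no cycle of $N$. Let $U$ consist of the vertices that cannot be reached from $d$ in $N$. Every arc of $N$ between $U$ and its complement leaves $U$, and $cd$ is one such arc. If $m$ is a model containing $N-cd$, then $m^U$ contains $N$. This contradicts (a).

(b)⇒(a). No cycle of $m^U$ meets both $U$ and its complement. So an obstruction contained in $m^U$ would already be contained in $m$.

(b)⇒(c). For a set of arcs $S$, let $T$ consist of the arcs $xy$ such that $S$ has a path from $x$ to $y$. If $N$ is an obstruction containing $cd$, then (b) provides a path from $d$ to $c$ in $N-cd$. Thus $N-cd\subseteq T$ implies $dc\in T$. So $T$ is closed and $[S]\subseteq T$. On the other hand, (2) shows that every mark of $T$ belongs to $[S]$. Now apply Lemma 2.1(a).

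(c)⇒(d). First increase the values of the arcs that leave $x$. Then $P_{x0}$ grows by some $\delta\ge0$, and $P_{0x}$ does not change. For another option $y$, splitting paths at $x$ gives
$$P_{y0}=\max\big(\alpha,\ \min(\beta,P_{x0})\big).$$
Here $\alpha$ is the best strength of a simple path from $y$ to $0$ that avoids $x$, and $\beta$ is that of a simple path from $y$ to $x$ that avoids $0$. Neither number changes, so $P_{y0}$ grows by at most $\delta$. Since $P_{0y}$ cannot decrease, $\rho_y$ grows by at most $\delta$, whereas $\rho_x$ grows by exactly $\delta$.

Next decrease the values of the arcs that enter $x$. Then $P_{0x}$ falls by some $\delta'\ge0$, and $P_{x0}$ does not change. The same splitting shows that $P_{0y}$ falls by at most $\delta'$, while $P_{y0}$ cannot increase. So $\rho_x$ grows by $\delta'$ and $\rho_y$ by at most $\delta'$. ∎

## 4 Cycles

Throughout §§4.1–4.3, the doctrine is a 3-free extension of goodness that satisfies (e), or a 5-free one that satisfies (f). Our aim is to prove (b). With two options, the only obstructions are the two triangles. So we assume $|A|\ge3$.

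**4.1** The **sign** of an option $y$ in a set of arcs $S$ is
$$s(y)=\mathbf 1_{[S]}(y0)-\mathbf 1_{[S]}(0y),$$
and $s(0)=0$. By Lemma 2.1(a), this is $\rho_y$ for the valuation $\mathbf 1_S$. For satisfiable $S$, Lemma 2.1(b) shows that $s(y)=0$ exactly when both $S+y0$ and $S+0y$ are satisfiable.

A **step** is the passage from $S$ to $S+ab$. We consider three conditions on a step:

- **(M1)** If $a\in A$, then $\operatorname{sgn}(s(a)-s(y))$ does not decrease, for any $y\in V$.
- **(M2)** If $b\in A$, then $\operatorname{sgn}(s(b)-s(y))$ does not increase, for any $y\in V$.
- **(M3)** If $ab$ is an approval, no sign decreases. If it is a disapproval, no sign increases.

Condition (e) gives (M1) and (M2) for all steps, since a step raises $a$ and its reversal raises $b$. It does not directly give (M3). The idea is to obtain (M3) from options that carry both marks. Such an option has sign zero and can stand in for the vertex $0$.

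For $Z\subseteq A$, let $K_Z=\{z0,0z:z\in Z\}$. A set of arcs is **$Z$-plain** when it contains $K_Z$, its preferences lie within $A\setminus Z$, and no two of its preferences are opposite. We call $Z$ a **pivot** when the following two conditions hold:

- **(P1)** Every step between $Z$-plain sets satisfies (M1)–(M3).
- **(P2)** For every mark $\ell\notin K_Z$, the only marks of $[K_Z+\ell]$ are those of $K_Z+\ell$.

**Lemma 4.1.** *Under (e), every one-element subset of $A$ is a pivot. Under (f) and 5-freeness, every two-element subset is a pivot. In both cases, (M1) and (M2) hold for all steps between satisfiable sets of preferences.*

The proof is given in the appendix.

Reversing all arcs, in the doctrine as well, negates the signs and exchanges (M1) with (M2). It preserves (M3), freeness and the notion of pivot. Appeals to symmetry below refer to this operation.

**4.2** Given a set of marks $S$, we say that $\ell\in S$ is **spoiled** when $\bar\ell\in[S]\setminus S$.

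**Lemma 4.2.** *If $Z$ is a pivot, then no set of marks containing $K_Z$ has a spoiled member.*

*Proof.* Let $S$ be a minimal counterexample, with a spoiled member $\ell$. Clearly $\ell\notin K_Z$.

Consider any other $r\in S\setminus K_Z$. Minimality gives $\bar\ell\notin[S-r]$. So the step from $S-r$ to $S$ changes the sign of the option marked by $\ell$ from $\pm1$ to $0$. By (M3), one of $r$ and $\ell$ is an approval and the other is a disapproval.

This holds for every such $r$. Since $\bar r$ is of the same kind as $\ell$, differs from $\ell$, and lies outside $K_Z$, it follows that $\bar r\notin S$. But Lemma 2.2 gives $\bar r\in[S]$. So $r$ is spoiled too.

Thus every member of $S\setminus K_Z$ can play the role of $\ell$, and any two of them are of different kinds. Hence there are at most two. By (P2), there cannot be just one. Therefore $S=K_Z+w0+0u$ with $w\ne u$, and both added marks are spoiled.

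By (P2) again, the step from $K_Z+w0$ to $S$ changes $(s(u),s(w))$ from $(0,1)$ to $(0,0)$. This contradicts (M2). ∎

**Lemma 4.3.** *Let $U\subseteq A$ satisfy $|A\setminus U|\ge2$. An obstruction has an arc entering $U$ if and only if it has an arc leaving $U$.*

*Proof.* By symmetry, it suffices to rule out an obstruction $N$ with an arc $cd$ entering $U$ and none leaving it. Take a pivot $Z\subseteq A\setminus U$ and start from
$$S=\{0y:y\in A\}\cup\{w0:w\in A\setminus U\}.$$
By Lemma 4.2, every option of $U$ has sign $-1$.

Now add, one at a time, the arcs of $N$ that have both ends in $U$. All the resulting sets are $Z$-plain. We claim that the signs on $U$ stay equal to $-1$.

Suppose that $ab$ is the first arc whose addition brings some $y0$, with $y\in U$, into the closure. Before this step $s(a)=s(y)=-1$. By (M1), the new closure therefore contains $a0$. By Lemma 2.2 it contains $ba$, and then (2) gives $b0$. So $s(b)$ increases, contrary to (M2). This proves the claim.

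Let $T$ be the final closure. By (2), it contains every arc whose tail is outside $U$. Since no arc of $N$ leaves $U$, we have $N\subseteq T$, and hence $dc\in T$. Either $c=0$ or $c0\in T$, so $d0\in T$. This contradicts the claim. ∎

**4.3** *End of the proof of Theorem 3.1.* Suppose that an obstruction $N$ has an arc $cd$ on no cycle of $N$. Then $N$ has no cycle through $0$, since by minimality it would be equal to that cycle. For an option $u$, let $R_u$ be the set of vertices reachable from $u$ in $N$, including $u$.

Assume first that $N$ has no marks. Then $N$ enters $R_d$ without leaving it, and leaves $A\setminus R_d$ without entering it. One of these two sets has at least two elements, so the other contradicts Lemma 4.3.

By symmetry, we may now assume that $N$ contains a disapproval $0u$. Then $R_u\subseteq A$ is entered and not left. By Lemma 4.3, it omits at most one option. We claim that $N$ has no other mark.

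If $w0\in N$, then symmetrically all options but at most one can reach $w$. Since $|A|\ge3$, one of them belongs to $R_u$. This produces a cycle through $0$, which is impossible.

If $0u'\in N$ with $u'\ne u$, then $u'\notin R_u$, since otherwise $N-0u'$ would entail $0u'$. Likewise $u\notin R_{u'}$. Hence $R_u\cap R_{u'}=A\setminus\{u,u'\}$. This nonempty set is entered and not left, contrary to Lemma 4.3.

So $N-0u$ is a satisfiable set of preferences in which $u$ has sign $1$. Let $Q$ be a minimal subset of it in which some option $y$ has a nonzero sign. This set is nonempty, and by symmetry we may suppose that $s(y)=1$. By minimality and Lemma 2.1(b), $Q+0y$ is an obstruction.

For each $ab\in Q$, the step from $Q-ab$ to $Q$ starts with all signs zero. By (M1) and (M2), it ends with $s(a)=1$ and $s(b)\le0$. Therefore no head of an arc of $Q$ is also a tail. For any such head $b$, the obstruction $Q+0y$ enters $\{b\}$ and does not leave it. This contradicts Lemma 4.3. ∎

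**4.4** The theorem settles many natural cases without computing their prime clauses.

**Corollary 4.4.** *The goodness doctrine is strongly monotonic. It remains so if one adds transitivity, an upper bound on the number of cyclic triples, or an upper bound on the length of preference cycles.*

*Proof.* All ranked ballots are models, so these doctrines are 3-free. A lift creates no new cycles, so (a) holds. ∎

That transitivity leads to the same ratings as the goodness doctrine is already implicit in [5].

**Corollary 4.5.** *A 3-free extension of goodness that excludes some ranked ballot is not monotonic. If it is 5-free, it is not even monotonic on ranked profiles.*

*Proof.* The excluded ballot contains an obstruction, which is acyclic. So (b) fails. ∎

For example, requiring exactly $k$ good options destroys monotonicity whenever $3\le k\le|A|-3$, with or without transitivity. It does so on ranked profiles whenever $5\le k\le|A|-5$.

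*Remark.* Admitting every ranked ballot is not sufficient. For $|A|\ge3$, suppose that transitivity is required only among the good options. A cycle of bad options is allowed, but it cannot be lifted to the top. So (a) fails, and this doctrine is not monotonic on ranked profiles.

## 5 Arbitrary doctrines

In an arbitrary doctrine there need not be any options. One can still ask whether more support for a literal benefits it at least as much as every other literal.

Consider the maps $u:\Pi\to\{0,\frac12,1\}$ with $u_{\bar p}=1-u_p$. We say that $u$ **rejects** $p$ when $u_p=0$. Let $\mathcal U$ consist of those maps for which every clause either has a literal of value $1$ or has only literals of value $\frac12$. We define the **min-max revised valuation** by
$$v^\dagger_p=\min_{u\in\mathcal U,\ u_p=0}\ \ \max_{q:\,u_q=0}v_q.\tag{3}$$
The minimum is over a nonempty set, because some model rejects $p$.

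The condition defining $\mathcal U$ is the strong satisfaction of the quasi-classical logic of Besnard and Hunter [1], with $\frac12$ read as "both true and false". A weighted version of that logic appears in [6]. Formula (3) follows the pattern of the bottleneck duality of Edmonds and Fulkerson [7].

**Theorem 5.1.** *For every doctrine, the following statements hold:*

*(a) If $v_p$ is increased or $v_{\bar p}$ is decreased, with no other change, then $v^\dagger_p-v^\dagger_{\bar p}$ grows by some $\delta\ge0$, and every $v^\dagger_q-v^\dagger_{\bar q}$ changes by at most $\delta$ in absolute value.*

*(b) The map $v\mapsto v^\dagger$ is continuous, $v^\dagger\ge v^*$, and $v^\dagger$ is invariant under (1).*

*(c) One has $v^\dagger=v^*$ for all $v$ if and only if $v^*_{\bar p}$ is independent of $v_p$ for every $p$.*

*(d) Suppose that $v^*_{\bar p}$ does depend on $v_p$. Add a new proposition $r$ and the constraint $p\to r$. For the upper revision of the enlarged doctrine, increasing $v_p$ can turn a tie between $p$ and $r$ into a lead of $r$.*

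*Proof.* (a) Let $v_p$ vary. No $u$ rejects both $p$ and $\bar p$, so $v^\dagger_{\bar p}$ is constant.

For $u$ rejecting $p$, let $\gamma(u)$ be the largest value of $v$ on the other literals that $u$ rejects. Let $\gamma_q$ be the minimum of $\gamma(u)$ over those $u\in\mathcal U$ that reject both $p$ and $q$. Empty maxima and minima are taken as $0$ and $1$ respectively. Then $\gamma_p\le\gamma_q$ and $v^\dagger_p=\max(\gamma_p,v_p)$. Splitting the minimum in (3) according to whether $p$ is rejected gives
$$v^\dagger_q=\min\big(\alpha_q,\max(\gamma_q,v_p)\big)=\min\big(\alpha_q,\max(\gamma_q,v^\dagger_p)\big),$$
where $\alpha_q$ and $\gamma_q$ do not depend on $v_p$.

So if $v^\dagger_p$ grows by $\delta$, both $v^\dagger_q$ and $v^\dagger_{\bar q}$ grow by amounts in $[0,\delta]$. A decrease of $v_{\bar p}$ is the same situation for $\bar p$, read backwards.

(b) Continuity is clear. For $u\in\mathcal U$, put $T_u=\{q:u_q>0\}$. This set is closed: if all literals of a clause other than $p$ have value at most $\frac12$, then $u_p\ge\frac12$.

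By (3), the set $\{p:v^\dagger_p\ge t\}$ is the intersection of those $T_u$ that contain $\{q:v_q\ge t\}$. It is therefore a closed superset of the latter. This gives the invariance and, by Lemma 2.1(a), the inequality.

(c) Necessity follows from the first observation in the proof of (a). For sufficiency, let $T$ be closed and $p\notin T$. In view of the proof of (b), it is enough to find $u\in\mathcal U$ with $T\subseteq T_u$ and $u_p=0$.

First replace $T$ by $[T+\bar p]$, which omits $p$ by independence. As long as both members of some pair $q,\bar q$ are missing, replace $T$ by $[T+q]$. By independence this does not add $\bar q$. By Lemma 2.2, it then does not add $p$.

The final set meets every pair, so it has the form $T_u$ with $u_p=0$. If a clause has no literal of value $1$, then $T_u$ contains the negations of all its literals. Being closed, it contains those literals too, so they all have value $\frac12$. Thus $u\in\mathcal U$.

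(d) By Lemma 2.1(a), there is a closed $T$ with $\bar p\notin T$ and $\bar p\in[T+p]$. Necessarily $p\notin T$. The new nontrivial prime clauses are $\bar p\lor r$ and those obtained by replacing $p$ with $r$ in an old one. Hence $T$ remains closed, and both acceptabilities vanish at $\mathbf 1_T$. Adding $p$ yields $\bar p$ and $r$, but not $\bar r$. So the acceptabilities of $p$ and $r$ become $0$ and $1$. ∎

The dependence assumed in (d) does occur. For the doctrine $p\to(q\leftrightarrow s)$, the set $\{s,\bar s\}$ is closed, and adding $p$ yields $q$, $\bar q$ and then $\bar p$.

On the other hand, the goodness doctrine satisfies the condition in (c). Its revised marks are path scores, and its revised preferences are $\max(v_{xy},\min(P_{x0},P_{0y}))$ by [4, §7]. None of these expressions involves the opposite arc. So (3) extends the goodness method.

*Remark.* The main guarantees of the upper revision carry over to (3).

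- By [3, Thm. 3.6], any valuation invariant under (1) gives definitely consistent decisions: if all literals of a clause but one have negative acceptability, then the remaining one has positive acceptability.
- Suppose that $v>\frac12$ on a model and $v<\frac12$ outside it. Using this model in (3) shows that all its literals are accepted.
- Suppose that $v$ is an average of models and $v_p=1$. Using one of these models in (3) gives $v^\dagger_{\bar p}<1=v^\dagger_p$, so unanimity is respected.

## 6 Recapitulation and concluding remarks

Among the 3-free extensions of goodness, monotonicity allows exactly those constraints that restrict what happens inside preference cycles. These constraints leave all ratings unchanged, and under them a raised option gains at least as much as any rival. Every other constraint breaks monotonicity. In particular, one cannot alter the ratings of the goodness method by passing to a 3-free extension and still keep the conclusion of [4, Thm. 7.1].

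Some questions remain open. We have not classified the extensions that fail to be 3-free, such as the supremacy doctrine of [4]. We do not know whether 3-freeness suffices for the equivalence with condition (f). Finally, Theorem 5.1 deals with one proposition and its negation. It makes no claim about raising an option in all its comparisons, nor about computing (3) efficiently.

## A Appendix: Technical proofs

*Proof of Lemma 4.1.*

**Condition (P1) under (e).** Let $Z=\{x\}$. Conditions (M1) and (M2) hold for all steps. If $S\supseteq K_Z$ and $z$ is another option, then (2) gives
$$[S+z0]=[S+zx],\qquad [S+0z]=[S+xz].$$
Since $s(x)=0$ throughout, (M3) follows from (M2) for the arc $zx$ and from (M1) for the arc $xz$.

**Condition (P1) under (f).** We use the construction of McGarvey [8]. Consider a step from $Q$ to $Q+ab$, where $ab\notin Q$ and $Q+ab$ has no opposite arcs.

For each $cd\in Q$, take the two ballots $(c,d,L)$ and $(L^{\mathrm{rev}},c,d)$, where $L$ lists the remaining vertices. Add two ballots of the form $(a,b,L)$ and $(L^{\mathrm{rev}},b,a)$. If there are $M$ ballots in all, their average equals $\frac12+\frac1M$ on $Q$, equals $\frac12-\frac1M$ on the reverses of its arcs, and equals $\frac12$ elsewhere. Exchanging $b$ and $a$ in the last ballot gives the corresponding valuation for $Q+ab$.

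Suppose that, in both profiles, the arcs of value at least $\frac12$ have every mark in their closure. Then Lemma 2.1(a) gives $\rho_y=s(y)/M$ in both, with signs taken in $Q$ and $Q+ab$ respectively. So (f) yields (M1) and (M2) for this step. The supposition holds when $Q+ab$ consists of preferences, because all marks then have value $\frac12$. This proves the last assertion of the lemma.

Now let $Z=\{x,x'\}$. We encode a $Z$-plain set as follows:

- replace $K_Z$ by the triangle $\{0x,xx',x'0\}$;
- for $z\notin Z$, replace $z0$ by $zx$ and $0z$ by $x'z$;
- keep its preferences.

By (2), the encoded set has the same closure. It has no opposite arcs. It also meets the supposition above, since the triangle generates the marks on $Z$, and all other marks have value $\frac12$.

So (M1) and (M2) hold for the encoded steps, and hence for the original ones. Applied to $x$ and $x'$, whose signs are zero, they also give (M3).

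**Condition (P2).** By symmetry, assume that $\ell=w0$. Let $R$ consist of all arcs within $Z\cup\{0\}$ and all arcs from $w$ to $Z\cup\{0\}$. It suffices to show that $R$ is closed.

Suppose that an obstruction $N$ and an arc $f\in N$ satisfy $N-f\subseteq R$ and $\bar f\notin R$. Since $R$ is transitive, $f$ lies on no cycle of $N$. Every cycle of $R$ is a pair of opposite arcs or a triangle through $0$, so the satisfiable set $N-f$ contains none. Thus $N$ is acyclic, and it involves at most $|Z|+3$ options. For $|Z|=2$, this contradicts 5-freeness.

There remains the case $Z=\{x\}$ under (e). By 3-freeness, $f=cd$ for two options $c,d\notin\{x,w\}$, and $N-f$ involves both $x$ and $w$. In each of the sets $\{x0,w0,wx\}$ and $\{0x,w0,wx\}$, one arc is entailed by the other two. So $N-f$ has at most two arcs. This leaves three cases, in which all the zero signs are justified by 3-freeness.

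*Case 1: $N=\{e,w0,cd\}$, where $e$ is a mark on $x$.* Adding $cd$ to $\{e\}$ changes $s(w)$ from $0$ to $-1$, while $s(d)$ stays $0$. This contradicts (M2).

*Case 2: $N=\{wx,cd\}$.* Adding $wx$ to $\{c0\}$ gives a satisfiable set that entails $dc$, and hence $d0$. So $s(d)$ changes from $0$ to $1$, while $s(w)$ stays $0$. This contradicts (M1).

*Case 3: $N=\{e,wx,cd\}$, where $e$ is a mark.* The set $Q=\{wx,cd\}$ is satisfiable and entails $\bar e$, whereas each of its arcs alone leaves all signs zero.

If $\bar e$ is an approval, then (M1), applied to both steps that lead to $Q$, gives $s(w)=s(c)=1$ in $Q$. Adding $cd$ to $\{wx,c0\}$ therefore changes $(s(c),s(w))$ from $(1,0)$ to $(1,1)$. This contradicts (M1).

If $\bar e$ is a disapproval, then (M2) gives $s(x)=s(d)=-1$ in $Q$. Adding $cd$ to $\{wx,0d\}$ therefore changes $(s(d),s(x))$ from $(-1,0)$ to $(-1,-1)$. This contradicts (M2). ∎

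## References

[1] P. Besnard, A. Hunter, 1995. Quasi-classical logic: non-trivializable classical reasoning from inconsistent information. *Lecture Notes in Computer Science* 946, 44–51.

[2] P. Boldi, D. D'Ascenzo, F. Furia, S. Vigna, 2023. Score and rank semi-monotonicity for closeness, betweenness and harmonic centrality. arXiv:2309.00519.

[3] R. Camps, X. Mora, L. Saumell, 2010 (revised 2012). A general method for deciding about logically constrained issues. arXiv:1007.2534.

[4] R. Camps, X. Mora, L. Saumell, 2011 (revised 2013). Social choice rules driven by propositional logic. arXiv:1109.4335.

[5] R. Camps, X. Mora, L. Saumell, 2014 (revised 2019). Choosing by means of approval-preferential voting. The path-revised approval choice. arXiv:1411.1367.

[6] D. Dubois, S. Konieczny, H. Prade, 2003. Quasi-possibilistic logic and its measures of information and conflict. *Fundamenta Informaticae* 57.

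[7] J. Edmonds, D. R. Fulkerson, 1970. Bottleneck extrema. *Journal of Combinatorial Theory* 8, 299–306.

[8] D. C. McGarvey, 1953. A theorem on the construction of voting paradoxes. *Econometrica* 21, 608–610.

[9] M. Schulze, 2018. The Schulze method of voting. arXiv:1804.02973.
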